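# HOW MANY OBSERVATIONS DOES BLINDING NEED? LOWER BOUNDS FOR VARIABLE SELECTION UNDER LOG-CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection by blinding keeps $d$ out of $p$ variables and replaces the others by their conditional expectations. We study how closely any rule based on $n$ observations can approach the best subset, in relative terms, for a given linear model and variables with a log-concave density. Let $3d+1\le p\le n$ and $d^{10}\le n\le e^{c_0d}$, where $c_0$ is a small constant. If some optimal subset is normally distributed, the minimax relative excess of the objective function has exact order $d\log^2(d/\log n)/\log^2n$, and blinding by polynomial regression attains it. Without normality the excess is at least of order $d/\log n$. For $p=3d+1$ and large $d$, a fixed relative accuracy therefore takes $\exp(\Theta(\sqrt d\log d))$ observations in the first case, and between $\exp(\Omega(d))$ and $\exp(O(d\log d))$ in the second. The lower bounds also hold for the first principal component.

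**Mathematics Subject Classification.** 62C20, 62G08, 62H25, 52A40.

**Keywords and phrases.** Variable selection, blinding, log-concavity, minimax lower bounds.

## 1. Introduction

Fraiman, Gimenez and Svarc [10] explain a regression model, or a set of principal components, by a few of the original variables. Each discarded variable is *blinded*, that is, replaced by its conditional expectation given the retained ones. A subset $I$ is judged by the mean squared change $h(I)$ that this causes in the model. The idea comes from cluster analysis [11]; see also [13]. Theorems 3.2 and 3.3 of [10] state that, in fixed dimension, the selected subset is optimal from some random sample size onwards. They do not bound that sample size.

We ask how far these theorems can be turned into finite-sample guarantees. We assume that the variables have a log-concave density and impose no smoothness condition. Since $h$ depends on the scale of the model, we compare subsets through the ratio of their objective values.

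Log-concavity leaves much room for the nonlinear dependence that blinding is meant to find. Consider
$$\eta=|\xi|^2/2+e,\tag{1.1}$$
where $\xi$ is standard normal in $\mathbb R^d$ and $e$ is an independent standard exponential variable. The pair $(\xi,\eta)$ is log-concave. The best linear predictor of $\eta$ has mean squared error $1+d/2$, while the conditional expectation has error 1. We show that a gain of this order can be hidden from every rule that uses polynomially many observations. When an optimal subset is normal, as the generating variables are in the simulations of [10], we find the order of the gain that can be hidden for sample sizes up to $e^{c_0d}$.

Earlier work on the residual variance, such as [1, 7], keeps the dimension fixed. Sample sizes for variable selection are known in linear models [12] and, with exponential dependence on the number of relevant variables, in smoothness classes [6].

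The closest results come from learning theory. Klivans, O'Donnell and Servedio [18] learn convex sets under the normal law from $d^{O(\sqrt d)}$ observations by Hermite expansion, and prove a lower bound $2^{\Omega(\sqrt d)}$. Goyal and Rademacher [14] prove a lower bound $2^{\Omega(\sqrt d)}$ for learning a convex body from uniform points. Bizeul and Klartag [4] study polynomial regression of Lipschitz functions under log-concave laws, and [8] treats the estimation of log-concave densities. Lower bounds for learning do not settle our question, because a residual variance can be much easier to estimate than a regression function [19]. We know of no earlier bounds on the relative error of blinding as $d$ grows.

Section 2 defines the problem and Section 3 states the results. Section 4 discusses their use, Section 5 presents the examples behind the lower bounds, and Section 6 says what remains open. The proofs are collected in the Appendix.

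## 2. The setup: definitions and notation

Let $\mathbf X$ be a random vector in $\mathbb R^p$. Let $\mathcal I_d$ be the family of subsets of $\{1,\dots,p\}$ with $d\ge2$ elements. For $I\in\mathcal I_d$, write $\mathbf X(I)$ for the corresponding subvector and $\mathbf Z(I)=E(\mathbf X\mid\mathbf X(I))$ for the blinded vector. Given a matrix $B$ with rows $b_1',\dots,b_l'$, where $l\le p$, put
$$h(I)=E|B\mathbf X-B\mathbf Z(I)|^2=\sum_{a=1}^l\operatorname{mmse}(b_a'\mathbf X\mid\mathbf X(I)).\tag{2.1}$$
Here $\operatorname{mmse}(\eta\mid\xi)=E\operatorname{Var}(\eta\mid\xi)$. We also write $\operatorname{mmse}(P)$ when $(\xi,\eta)$ has law $P$.

With $B=\beta'$, (2.1) is the objective of [10] for linear regression. With the first $l$ principal directions as rows, it is their objective for principal components. We use two assumptions.

**HL.** $\mathbf X$ has a log-concave density.

**HN.** For some minimizer $I$ of $h$, the vector $\mathbf X(I)$ is normal.

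Neither that minimizer nor the parameters of its law are known. Let $\mathcal L$ be the class of pairs (law of $\mathbf X$, $B$) satisfying **HL**, and let $\mathcal N$ be the class satisfying both assumptions.

A *rule* chooses $\hat I\in\mathcal I_d$ from $B$ and an iid sample $\mathbf X_1,\dots,\mathbf X_n$, possibly with randomization. The *minimax relative excess* $R_n(\mathcal C)$ is the infimum of the numbers $t\ge0$ for which some rule satisfies
$$P\Big(h(\hat I)\le(1+t)\min_{I\in\mathcal I_d}h(I)\Big)\ge\frac34\qquad\text{throughout }\mathcal C.$$
It is nonincreasing in $n$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with a subscript are absolute and fixed.

## 3. Empirical versions and main results

For a class $\mathcal F$ of functions on $\mathbb R^d$, let $\hat I_{\mathcal F}$ minimize
$$h_n(I)=\sum_{a=1}^l\inf_{\phi\in\mathcal F}\frac1n\sum_{j=1}^n\big(b_a'\mathbf X_j-\phi(\mathbf X_j(I))\big)^2.\tag{3.1}$$
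Write $\hat I_k$ when $\mathcal F$ consists of the polynomials of degree at most $k$. This is the procedure of [10] with polynomial least squares in place of nearest neighbours.

**Theorem 3.1.** *Assume* **HL**, *let $k\ge1$, and put*
$$\Delta=\left(\frac{\binom{d+k}{k}+d\log p}{n}\right)^{1/4}.$$
*If $\Delta\le c$ and $J\in\mathcal I_d$ is such that $\mathbf X(J)$ is normal, then with probability at least $3/4$,*
$$h(\hat I_k)\le\Big(1+\frac{Cd}{k^2}+C\Delta\Big)h(J).$$

The next theorem shows that, in a wide range of sample sizes, no rule does better by more than a constant factor.

**Theorem 3.2.** *There is $c_0>0$ such that, if $3d+1\le p\le n$ and $d^{10}\le n\le e^{c_0d}$, then*
$$c\,\frac{d\log^2(d/\log n)}{\log^2n}\le R_n(\mathcal N)\le C\,\frac{d\log^2(d/\log n)}{\log^2n}.$$

Without **HN** the problem is much harder.

**Theorem 3.3.** *There is $c_0>0$ such that, for $p\ge3d+1$:*

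*(a) if $d\le n\le e^{c_0d}$, then $R_n(\mathcal L)\ge cd/\log n$;*

*(b) if $n\ge d^{Cd}\log p$, then $R_n(\mathcal L)\le1/d$.*

The three theorems are proved in the Appendix. Solving for $n$ and using monotonicity gives the following.

**Corollary 3.4.** *Fix $t>0$, let $p=3d+1$, and let $n_t(\mathcal C)$ be the least $n$ with $R_n(\mathcal C)\le t$. For all sufficiently large $d$,*
$$c\sqrt{d/t}\,\log d\le\log n_t(\mathcal N)\le C\sqrt{d/t}\,\log d,\qquad \frac{cd}{1+t}\le\log n_t(\mathcal L)\le Cd\log d.$$

**Remark 3.5.** In our examples the optimal subset is unique, and *every* other subset has at least the stated excess. For instance, let $n=d^A$ with $A\ge10$ fixed and $d$ large. Then any rule can miss, with probability above $1/4$, a normal subset whose objective is smaller than all the others by a factor $cd/A^2$.

**Remark 3.6.** The lower bounds use one known vector, $B=\beta'$. Responses $Y_j=\beta'\mathbf X_j+\varepsilon_j$ with independent standard normal errors would not help, since a rule can simulate them. The same lower bounds hold for the first principal component, for rules that see only the sample; see Lemma 5.1.

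## 4. Practical considerations

The degree that attains the rate in Theorem 3.2 is $k=\lfloor\kappa/5\rfloor$, where
$$\kappa=\frac{\log n}{\log(d/\log n)}.\tag{4.1}$$
It depends only on $n$ and $d$. The rule never tests for normality, and subsets that are not normal are scored like the others. The search is exhaustive, and we make no claim of computational efficiency.

The upper bounds treat $B$ as given, in keeping with the two-stage approach of [10]. If $B$ is fitted on an independent sample, Theorems 3.1 and 3.3(b) apply conditionally to the objective of the fitted model. They do not account for the error in $B$.

## 5. Two synthetic examples

### 5.1. From prediction to selection

We use the mixture method of minimax testing [16]. Say that a family $\mathcal P$ of laws *imitates* a law $Q$ if some finite mixture of the products $P^{\otimes n}$, $P\in\mathcal P$, is within total variation distance $1/5$ of $Q^{\otimes n}$.

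**Lemma 5.1.** *Let $Q$ and the members of $\mathcal P$ be laws of $(\xi,\eta)\in\mathbb R^{d-1}\times\mathbb R$ with log-concave densities. Let $t>0$ and $p\ge3d+1$. Suppose that $\mathcal P$ imitates $Q$ and that*
$$\operatorname{mmse}(Q)>(1+t)\operatorname{mmse}(P)\qquad\text{for all }P\in\mathcal P.$$
*Then $R_n(\mathcal L)\ge t$. If $\xi$ is normal under every $P\in\mathcal P$, then $R_n(\mathcal N)\ge t$. Both conclusions also hold when $B$ is the first principal direction and rules see only the sample.*

### 5.2. Model 1: a hidden smooth regression

Put $q=d-1$. Let $\mathcal P_1$ consist of the laws with density proportional to
$$\exp\big(-|x|^2/2-|y-m(x)|\big),\qquad x\in\mathbb R^q,\ y\in\mathbb R,$$
where both $|x|^2/2+m(x)$ and $|x|^2/2-m(x)$ are convex. The negative of the exponent is a maximum of two convex functions, so these densities are log-concave. Under each of them $\xi$ is standard normal and the mmse is 2.

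**Proposition 5.2.** *Let $q,k\ge2$ and suppose that $2n(k/q)^{k/2}+Cne^{-q/4}<1/5$. Then $\mathcal P_1$ imitates a law $Q$ with a log-concave density and $\operatorname{mmse}(Q)\ge2+cq/k^2$.*

The function $m$ is obtained from a Gaussian random polynomial of degree $k$ on the sphere. We modify it on a set of exponentially small probability to meet the two convexity constraints.

### 5.3. Model 2: a hidden convex body

**Proposition 5.3.** *Let $d\le n\le e^{c_0d}$, with $c_0$ small enough. Let $\mathcal P_2$ consist of the uniform laws on convex bodies in $\mathbb R^{d-1}\times\mathbb R$ whose mmse is at most $C(\log n)/d^2$. Then $\mathcal P_2$ imitates a law $Q$ with a log-concave density and $\operatorname{mmse}(Q)\ge1/(2d)$.*

The body is a ball cut by many random half-spaces, a construction used by Nazarov [21] for Gaussian perimeter. Its chords in the direction of $\eta$ are short, yet $n$ points drawn from it look like a sample from a spherically symmetric law.

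## 6. Concluding remarks

For given linear models satisfying **HL** and **HN**, Theorem 3.2 determines the best relative accuracy up to constants, from polynomial to exponential sample sizes. For the whole class $\mathcal L$ our answer is less complete. We have no upper bound matching Theorem 3.3(a) in its range, and the bounds on $\log n_t(\mathcal L)$ differ by a factor $\log d$. The upper bounds do not cover the nonlinear regression models of [10].

## Appendix A.

We use the following standard facts.

**(F1)** Marginals of log-concave functions are log-concave [22].

**(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$. Its fourth central moment is at most $C\sigma^4$, and its mean absolute deviation is at least $c\sigma$ [20]. It satisfies $\operatorname{Var}(v)\le12\sigma^2E(dv/dy)^2$ for smooth $v$ [5].

**(F3)** For a class of $[-1,1]$-valued functions of pseudo-dimension at most $D\ (\ge1)$, the expected supremum of the absolute difference between empirical and true means is at most $C\sqrt{D/n}$. The same holds for the squares of these functions [23, Theorems 2.6.7 and 2.14.1].

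**(F4)** A homogeneous polynomial of degree $j$ bounded by 1 on the unit sphere is $j$-Lipschitz on the unit ball [17].

### A.1. The upper bounds

In Lemmas A.1, A.2 and A.4, $(\xi,\eta)\in\mathbb R^d\times\mathbb R$ has a log-concave density $f=e^{-U}$. We write $m(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $\eta$, and $\bar\sigma^2=E\sigma^2(\xi)$.

Under **HL**, each pair $(\mathbf X(I),b_a'\mathbf X)$ has such a density unless $b_a$ is supported on $I$. In that case a linear function predicts without error and there is nothing to prove.

**Lemma A.1.** *If $\xi$ is normal, some polynomial $\phi$ of degree at most $k$ satisfies*
$$E(\eta-\phi(\xi))^2\le\Big(1+\frac{26d}{k(k+1)}\Big)\bar\sigma^2.$$

*Proof.* We may take $\xi$ standard normal. Replace $(\xi,\eta)$ by $(\sqrt{1-\epsilon}\,\xi,\eta)+\sqrt\epsilon\,G$, with $G$ independent and standard normal. This preserves the hypotheses. As $\epsilon\to0$, the error of the best polynomial converges, because the moments do. The mmse is upper semicontinuous, being an infimum over bounded continuous predictors. So we may assume that $U$ is smooth with bounded Hessian.

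Restrict $x$ to a line parametrized by arc length $s$, and denote derivatives by subscripts. Let $\rho(s,y)$ be the conditional density of $\eta$, and let $\langle\cdot\rangle$ denote its expectation. Put $\psi=-\rho_s/\rho$. Since the marginal of $\xi$ is standard normal,
$$\psi_s=U_{ss}-1,\qquad\psi_y=U_{sy},\qquad\langle\psi\rangle=0.$$
Define $v$ by $v\rho=\int_y^\infty\psi\rho$. Then $(v\rho)_y=\rho_s$ and $v_y=U_yv-\psi$.

For fixed $s$, the functions $\psi$ and $U_y$ grow at most linearly in $y$. So does $v$, because $\rho$ is log-concave and $\langle\psi\rangle=0$. Hence the integrations by parts below have no boundary terms.

Differentiation gives
$$\rho_{ss}=(\psi^2-U_{ss}+1)\rho,\qquad (v^2\rho)_{yy}=(\psi^2-2vU_{sy}+v^2U_{yy}+v_y^2)\rho.$$
Therefore
$$\rho_{ss}=(1-\Theta)\rho+(v^2\rho)_{yy},\qquad\Theta=U_{ss}-2vU_{sy}+v^2U_{yy}+v_y^2.\tag{A.1}$$
Convexity of $U$ gives $\Theta\ge v_y^2$. Integrating (A.1) gives $\langle\Theta\rangle=1$, an instance of the formula of Ball, Barthe and Naor [3]. By (F2), $\langle v^2\rangle-\langle v\rangle^2\le12\sigma^2$. Also $m_s=-\langle v\rangle$.

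Now integrate (A.1) against $(y-a)^2$, for a constant $a$, and drop the term in $\Theta$:
$$(\sigma^2)_{ss}+2m_s^2+2(m-a)m_{ss}\le\sigma^2+(m-a)^2+2\langle v^2\rangle.$$
Choosing $a=m-m_{ss}$ at the point considered yields $m_{ss}^2+(\sigma^2)_{ss}\le25\sigma^2$. Summing over an orthonormal eigenbasis of $\nabla^2m(x)$, we get
$$\|\nabla^2m\|_F^2+\operatorname{tr}\nabla^2(\sigma^2)\le25d\,\sigma^2,\tag{A.2}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is a smooth, radially decreasing, compactly supported cutoff equal to 1 near the origin. Gaussian integration by parts gives
$$E[\chi_R\operatorname{tr}\nabla^2(\sigma^2)]=E\big[\sigma^2\{\operatorname{tr}\nabla^2\chi_R-2\xi\cdot\nabla\chi_R+(|\xi|^2-d)\chi_R\}\big]\ge-(d+o(1))\bar\sigma^2$$
as $R\to\infty$. With (A.2), this proves $E\|\nabla^2m\|_F^2\le26d\bar\sigma^2$.

The left-hand side equals $\sum_jj(j-1)Em_j^2$, where $m_j$ is the Hermite component of $m$ of degree $j$. Take $\phi=\sum_{j\le k}m_j$. □

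The next lemma prevents a bad subset, normal or not, from looking good in the sample.

**Lemma A.2.** *For every measurable $\phi$ and every $M>0$,*
$$E\min\{(\eta-\phi(\xi))^2,M\}\ge\bar\sigma^2-C\bar\sigma^4/M.$$

*Proof.* We first show that $E\sigma^4(\xi)\le C\bar\sigma^4$. Let $S=U(\xi,\eta)+e$, with $e$ independent and standard exponential. Then $(\xi,\eta,S)$ has the log-concave density $e^{-s}1\{s\ge U(x,y)\}$. Given $(\xi,S)$, the variable $\eta$ is uniform on an interval whose length $w(\xi,S)$ is a concave function.

By (F1), $u\mapsto P(w>u)$ is log-concave. It equals 1 at 0 and is at most $1/2$ at $2Ew$, so $Ew^4\le C(Ew)^4$.

For fixed $\xi$ the intervals are nested. Hence the supremum of the conditional density of $\eta$ given $\xi$ is $E(1/w\mid\xi)$. By (F2) and Jensen's inequality, $\sigma(\xi)\le E(w\mid\xi)$. Finally, $Ew^2/12=\operatorname{mmse}(\eta\mid\xi,S)\le\bar\sigma^2$. Thus $E\sigma^4\le Ew^4\le C\bar\sigma^4$.

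Now condition on $\xi$ and put $b=\phi(\xi)-m(\xi)$. If $b^2\le M/8$, the inequality $\min(u^2,M)\ge u^2-u^4/M$ shows that the conditional truncated loss is at least
$$\sigma^2+b^2-(C\sigma^4+8b^4)/M\ge\sigma^2-C\sigma^4/M.$$
If $b^2>M/8$, Chebyshev's inequality gives $(\eta-\phi(\xi))^2\ge M/32$ with conditional probability at least $1-32\sigma^2/M$. The loss is then at least $M/32-\sigma^2\ge\sigma^2-32\sigma^4/M$. Taking expectations completes the proof. □

Let $h_{\mathcal F}(I)$ be (3.1) with expectations in place of sample means.

**Lemma A.3.** *Assume* **HL**. *Let $\mathcal F$ have pseudo-dimension at most $D$, and suppose that $\Delta=((D+d\log p)/n)^{1/4}\le c$. For each $J\in\mathcal I_d$, with probability at least $3/4$,*
$$h(\hat I_{\mathcal F})\le(1+C\Delta)h(J)+C\{h_{\mathcal F}(J)-h(J)\}.$$

*Proof.* For each of the at most $p^{d+1}$ pairs $(I,a)$ with mmse $\bar\sigma^2>0$, truncate the squared loss at $M=\bar\sigma^2/\Delta$. By Lemma A.2, its mean is at least $(1-C\Delta)\bar\sigma^2$ for every $\phi$.

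Clipping the residuals does not increase the pseudo-dimension. So, by (F3), the uniform deviation of the truncated losses has mean at most $CM\Delta^2=C\Delta\bar\sigma^2$. The bounded differences inequality and a union bound then show that, with probability at least $0.9$,
$$h_n(I)\ge(1-C\Delta)h(I)\qquad\text{for all }I.\tag{A.3}$$

The bound on the mean also gives $E(h(J)-h_n(J))_+\le C\Delta h(J)$. Since $Eh_n(J)\le h_{\mathcal F}(J)$,
$$E(h_n(J)-h(J))_+\le h_{\mathcal F}(J)-h(J)+C\Delta h(J).$$
With probability at least $0.9$, $h_n(J)-h(J)$ is at most ten times the right-hand side. Combine this with (A.3) and $h_n(\hat I_{\mathcal F})\le h_n(J)$. □

*Proof of Theorem 3.1.* Apply Lemma A.3 with $D=\binom{d+k}{k}$, and Lemma A.1 to each row of $B$. □

**Lemma A.4.** *Fix $c_1>0$. There is $C_1$ such that, for every pair $(\xi,\eta)$ with a log-concave density,*
$$E(\eta-\phi(\xi))^2\le(1+c_1/d)\bar\sigma^2$$
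*for some $\phi$ that is an affine function plus a linear combination of at most $d^{C_1d}$ indicators of parallelepipeds.*

*Proof.* Standardize $\xi$ and replace $\eta$ by its standardized linear residual. Then $V=(\xi,\eta)$ has mean zero and identity covariance in dimension $N=d+1$. We need the known estimate (see [9])
$$\|f(\cdot+v)-f\|_1\le Cd|v|.\tag{A.4}$$

Here is a short proof. By Gaussian smoothing, it suffices to bound $E|\nabla U(V)|$ for smooth $U$. Put
$$\Gamma(z,w)=U(w)-U(z)-\nabla U(z)\cdot(w-z)\ge0.$$
Integration by parts gives $E\Gamma(V,w)=U(w)-EU+N$, and so $EU\le\inf U+N$. For independent copies $V_1,V_2$ of $V$,
$$\nabla U(V)\cdot(V_1-V_2)=\Gamma(V,V_2)-\Gamma(V,V_1)+U(V_1)-U(V_2).$$
The right-hand side has mean absolute value at most $4N$. By (F2), that of the left-hand side is at least $cE|\nabla U(V)|$. This proves (A.4).

The set $\{|y-m(x)|\le2\bar\sigma\}$ has probability at least $3/4$ and is disjoint from its translate by $5\bar\sigma$ in $y$. Thus (A.4) implies $\bar\sigma\ge c/d$.

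Partition $\mathbb R^d$ into grid cubes of side $1/R$, with $R$ an integer. Let $\bar f$ be the average of $f$ over these cubes in $x$, and let $\bar m$ be the mean of $\eta$ given the cube. Averaging one coordinate at a time and using (A.4) gives $\|f-\bar f\|_1\le Cd^2/R$. Since $\int(y-\bar m)\bar f\,dy=0$, the Cauchy–Schwarz inequality gives
$$E|m-\bar m|\le\iint|y-\bar m|\,|f-\bar f|\le(2\|f-\bar f\|_1)^{1/2}.$$
Both $m$ and $\bar m$ have fourth moments at most $C$. By Hölder's inequality, $E(m-\bar m)^2\le C(d^2/R)^{1/3}$.

Setting $\bar m=0$ outside $[-R,R]^d$ changes it by at most $C\sqrt d/R$ in mean square. Take $R$ to be a sufficiently large fixed power of $d$. □

*Proof of Theorem 3.3(b).* Let $\mathcal F$ be the class in Lemma A.4, and put $H=d^{C_1d}$. On $N$ points, a half-space cuts out at most $(N+1)^{d+1}$ subsets, and each member of $\mathcal F$ involves at most $2dH$ half-spaces. Once these subsets are fixed, the function values lie in a linear space of dimension at most $H+d+1$. So there are at most $(N+1)^{Cd^2H}$ threshold patterns, and the pseudo-dimension is at most $d^{Cd}$. Apply Lemmas A.3 and A.4 with $c_1$ small. □

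### A.2. The lower bounds

*Proof of Lemma 5.1.* We may assume that $\mathcal P$ is finite. For $P\in\mathcal P$, take independent
$$W\sim N(0,1),\qquad(\xi,\eta)\sim P,\qquad(\tilde\xi,\tilde\eta)\sim Q,\qquad G\sim N(0,\tfrac14\mathrm{Id}_d).$$
Let $O_j$ be a $j\times j$ orthogonal matrix whose first column has all entries $j^{-1/2}$. For $\epsilon,\delta>0$, put $T=W+\epsilon\eta$ and define three blocks of coordinates:
$$\mathbf X(I_1)=\delta O_d\binom{T-\epsilon\eta}{\xi},\qquad\mathbf X(I_2)=\delta O_d\binom{T-\epsilon\tilde\eta}{\tilde\xi},\qquad\mathbf X(I_3)=O_{d+1}\binom TG.\tag{A.5}$$
Any remaining coordinates are independent $N(0,1/4)$ variables. Then $\mathbf X$ is an invertible linear image of the vector $V$ of all the underlying variables, so it satisfies **HL**. Take $\beta=(d+1)^{-1/2}1_{I_3}$, so that $\beta'\mathbf X=T$.

*The objective.* Clearly $h(I_1)=\epsilon^2\operatorname{mmse}(P)$. For $I_2$, conditioning also on $\eta$ gives
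$$h(I_2)\ge\epsilon^2\{\operatorname{mmse}(Q)-Er_\epsilon^2\},$$
where $r=\tilde\eta-E(\tilde\eta\mid\tilde\xi)$ and $r_\epsilon=E(r\mid W-\epsilon\tilde\eta,\tilde\xi)$.

We have $E(r\mid W,\tilde\xi)=0$, and a shift by $a$ changes the normal density by at most $|a|$ in $L^1$. Hence $E|r_\epsilon|\le\epsilon E|r\tilde\eta|$. Since $Er_\epsilon^4\le Er^4$, it follows that $Er_\epsilon^2\to0$ as $\epsilon\to0$.

Any other $I\in\mathcal I_d$ omits a coordinate from each of the three blocks. We can move $W$ at unit speed, keep $\eta$ and $\tilde\eta$ fixed, and move $\xi,\tilde\xi,G$ so that only those three coordinates change. This direction $v_I$ does not depend on $\epsilon$ or $\delta$. Therefore
$$h(I)\ge\operatorname{mmse}(W\mid V\bmod\mathbb Rv_I)>0,$$
where positivity holds because $V$ has a density. The bound is independent of $\epsilon$. So for small $\epsilon$ and all $P\in\mathcal P$,
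$$h(I)>(1+t)h(I_1)\qquad\text{for all }I\ne I_1.\tag{A.6}$$
If $\xi$ is normal, so is $\mathbf X(I_1)$, and **HN** holds. Exchanging the first two blocks gives laws with the same properties and optimal subset $I_2$.

*The sample.* Let $P_0$ be the law obtained from (A.5) when $P=Q$ and $T$ is instead a standard normal variable independent of everything else. It is invariant under the exchange. The mixture of the laws of the sample is within $1/5+n\epsilon E_Q|\eta|$ of $P_0^{\otimes n}$, and so is the exchanged mixture. For small $\epsilon$ this distance is below $1/4$.

Under $P_0^{\otimes n}$, any rule selects one of $I_1,I_2$ with probability at most $1/2$. Under some law for which that subset is optimal, the rule therefore selects it with probability below $3/4$. By (A.6), the bounds follow.

*Principal components.* Fix $\epsilon$ and let $\delta\to0$. The covariance matrix tends to one with simple largest eigenvalue $\operatorname{Var}T\ge1$ and eigenvector $\beta$. So the first principal component tends to $T$ in $L^2$, up to sign. The $\sigma$-fields generated by the $\mathbf X(I)$ and the total variation bounds do not depend on $\delta$. Thus (A.6) and the testing argument persist for small $\delta$. □

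In the next two proofs we use continuous mixtures. A measurable mixture of densities is an $L^1$ limit of finite mixtures, so it suffices to obtain a distance strictly below $1/5$.

*Proof of Proposition 5.2.* Let
$$H(u)=\sum_{i_1,\dots,i_k}G_{i_1\dots i_k}u_{i_1}\cdots u_{i_k},\qquad F(x)=H(x/|x|),$$
with iid standard normal coefficients. The covariance of $H$ is $(u\cdot\tilde u)^k$, so its law is rotation invariant.

Put $L=C_2k/\sqrt q$. Call $x\ne0$ *regular* if the tangent affine function $\ell_x$ of $F$ at $x$ satisfies
$$|F(z)-\ell_x(z)|\le\tfrac L2|z-x|^2\qquad\text{for all }z\ne0.\tag{A.7}$$

*Step 1: for large $C_2$, a fixed $x$ with $|x|\ge\sqrt q/2$ is regular with probability at least $1-Ce^{-q}$.*

Take $x=|x|e_1$. For $(a,w)\in\mathbb R\times\mathbb R^{q-1}$, grouping monomials gives
$$H(a,w)=\sum_{j=0}^k\binom kj^{1/2}a^{k-j}H_j(w),$$
where $H_j$ is a homogeneous Gaussian polynomial with covariance $(w\cdot\tilde w)^j$.

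For $j\ge1$ the sphere has a $1/(2j)$-net with at most $(5j)^q$ points. By (F4), the supremum of $|H_j|$ on the sphere is at most twice its maximum on the net. It thus exceeds $4\sqrt{q\log5j}$ with probability at most $2(5j)^{-q}$. Outside an event of probability $Ce^{-q}$, none of these excesses occurs and $|H_0|\le2\sqrt q$.

Write $z=|x|(e_1+v)$ and $z/|z|=(a,w)$. Let $v_\perp$ consist of the last $q-1$ coordinates of $v$. We have $|(a,w)-e_1|\le2|v|$ and $v_\perp=|e_1+v|\,w$, so
$$|w|\le2|v|,\qquad1-a\le2|v|^2,\qquad|w-v_\perp|\le2|v|^2.$$
Consequently $|a^k-1|\le2k|v|^2$ and $|a^{k-1}-1|\le\min(2,2k|v|^2)\le2\sqrt k|v|$. It follows that $|a^{k-1}w-v_\perp|\le6\sqrt k|v|^2$. So the terms $j=0,1$ differ from $\ell_x(z)=H_0+\sqrt kH_1(v_\perp)$ by at most $Ck\sqrt q|v|^2$.

For the other terms, put $\pi_j=\binom kja^{2(k-j)}|w|^{2j}$. These are binomial probabilities, so $\sum_jj(j-1)\pi_j\le k^2|w|^4$. By the Cauchy–Schwarz inequality, the terms $j\ge2$ contribute at most
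$$4\sqrt q\sum_{j\ge2}\sqrt{\pi_j\log5j}\le4k\sqrt q\,|w|^2\Big(\sum_{j\ge2}\frac{\log5j}{j(j-1)}\Big)^{1/2}\le Ck\sqrt q|v|^2.$$
Since $|v|^2\le4|z-x|^2/q$, (A.7) follows.

*Step 2: some $m$ allowed in $\mathcal P_1$ equals $F/L$ at all regular points.*

This is Ilmanen's insertion lemma [15], and we follow the convex envelope construction of [2]. If no point is regular, take $m=0$. Otherwise, with $x$ ranging over the regular points, put
$$g^-(z)=\sup_x\{\ell_x(z)-\tfrac L2|z-x|^2\}+\tfrac L2|z|^2,\qquad g^+(z)=\inf_x\{\ell_x(z)+\tfrac L2|z-x|^2\}+\tfrac L2|z|^2.$$
By (A.7), $g^-\le g^+$, and both equal $F+L|\cdot|^2/2$ at regular points. The function $g^-$ is convex, so the convex envelope $g$ of $g^+$ lies between them.

Moreover, $g^+(z+v)+g^+(z-v)\le2g^+(z)+2L|v|^2$. Translating all points of a convex combination by $\pm v$ shows that $g$ satisfies the same inequality. Hence $L|z|^2-g(z)$ is convex, and $m(z)=g(z)/L-|z|^2/2$ has the required properties.

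*Step 3: imitation.*

Let $\xi_j$ be independent standard normal vectors and $e_j$ independent variables with density $e^{-|y|}/2$. We have $P(|\xi_j|<\sqrt q/2)\le e^{-q/4}$. By Steps 1 and 2, the samples $(\xi_j,m(\xi_j)+e_j)_{j\le n}$ and $(\xi_j,F(\xi_j)/L+e_j)_{j\le n}$ coincide except with probability $Cne^{-q/4}$, averaged over $H$. So the law of the second sample is within this distance of the convex hull of $\{P^{\otimes n}:P\in\mathcal P_1\}$.

Given the $\xi_j$, the vector $(F(\xi_j))_j$ is $N(0,\Sigma)$, where $\Sigma_{ij}=(u_i\cdot u_j)^k$ and $u_j=\xi_j/|\xi_j|$. Its total variation distance from $N(0,\mathrm{Id})$ is at most $2\|\Sigma-\mathrm{Id}\|_F$. This is trivial if the norm exceeds $1/2$. Otherwise the Kullback–Leibler divergence is at most $\|\Sigma-\mathrm{Id}\|_F^2/2$, and Pinsker's inequality applies. Also
$$E\|\Sigma-\mathrm{Id}\|_F^2\le n^2\,\frac{1\cdot3\cdots(2k-1)}{q^k}\le n^2(k/q)^k.$$

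Let $Q$ be the law of $(\xi_1,\zeta/L+e_1)$, with $\zeta$ independent and standard normal. The law of the second sample is within $2n(k/q)^{k/2}$ of $Q^{\otimes n}$. Finally, $Q$ has a log-concave density and $\operatorname{mmse}(Q)=2+L^{-2}$. □

*Proof of Theorem 3.2.* Put $x=d/\log n\ge1/c_0$ and define $\kappa$ by (4.1). Then $10\le\kappa\le d$ and $d/\kappa=x\log x$. The claimed rate is $d/\kappa^2$. By taking $c_0$ small, we may assume that $x$, $d$ and $n$ are large.

For the upper bound, take $k=\lfloor\kappa/5\rfloor\ge\kappa/10$. Then
$$\log\binom{d+k}{k}\le\frac\kappa5\log(20e\,x\log x)\le\frac25\log n.$$
Hence $\Delta\le Cn^{-3/20}\le C/d\le Cd/\kappa^2$. Apply Theorem 3.1 to a normal minimizer $J$.

For the lower bound, take $k=\lceil4\kappa\rceil\le5\kappa$. Then $q/k\ge x(\log x)/10\ge x$, so $(k/q)^{k/2}\le x^{-2\kappa}=n^{-2}$. Proposition 5.2 applies, and Lemma 5.1 gives $R_n(\mathcal N)\ge cd/\kappa^2$. □

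*Proof of Proposition 5.3.* Put $\tau^2=24\log n$. For small $c_0$, the numbers $d$, $\tau$ and $d/\tau^2$ are as large as we wish. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Let $\nu$ be the standard normal measure on $\mathbb R^d$ multiplied by $d/(2\tau\varphi(\tau))$. For a Poisson process $\Pi$ with intensity $\nu$, define the convex body
$$K=\{z:|z|\le1,\ g\cdot z\le\tau\text{ for all }g\in\Pi\}.$$
Write $|K|$ for its volume and $A_z=\{g:g\cdot z>\tau\}$.

*Step 1: the law $Q$.*

In the unit ball, $P(z\in K)=e^{-\Lambda(|z|)}$, where
$$\Lambda(\rho)=\frac{d\,\bar\Phi(\tau/\rho)}{2\tau\varphi(\tau)}.$$
On $[0,1]$ the function $\Lambda$ is increasing and convex, because $u^2\varphi(u)$ decreases for $u\ge\sqrt2$. Its derivative is at most $d/2$, and $\Lambda\le d/(2\tau^2)\le d/16$.

Let $Q$ have the log-concave density $e^{-\Lambda(|z|)}/\mu$ on the ball, where $\mu=E|K|$. Since $\rho^{d/2}e^{-\Lambda(\rho)}$ is increasing,
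$$Q(|z|\le\rho)\le\rho^{d/2}.\tag{A.8}$$
By spherical symmetry, $\operatorname{mmse}(Q)=E_Q|z|^2/d\ge1/(2d)$.

*Step 2: the sample is close to $Q^{\otimes n}$.*

Let $S$ be a set of at most $n+1$ points of the ball. For $z$ in the ball,
$$P(z\in K\mid S\subset K)=e^{-\Lambda(|z|)}\exp\Big\{\nu\Big(A_z\cap\bigcup_{w\in S}A_w\Big)\Big\}.\tag{A.9}$$
The term in braces lies in $[0,d/16]$. If the angle between $z$ and $w$ is at least $\pi/3$, then
$$\nu(A_z\cap A_w)\le\frac{d\,\bar\Phi(2\tau/\sqrt3)}{2\tau\varphi(\tau)}\le de^{-\tau^2/6}\le n^{-3}.$$
For fixed $w$, a smaller angle has $Q$-probability at most $e^{-d/8}$. So the integral of (A.9) over $z$ is at most $\theta\mu$, where
$$\theta=e^{(n+1)/n^3}+(n+1)e^{-d/16},\qquad\theta^{n+1}\le1.01.\tag{A.10}$$
Integrating one point at a time gives $\mu^{n+1}\le E|K|^{n+1}\le1.01\mu^{n+1}$.

Let $\lambda$ be the law of $K$ reweighted by $|K|^{n+1}$. Draw $K$ from $\lambda$, and then draw $n+1$ independent uniform points from $K$. Their joint density is
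$$\frac{P(z_1,\dots,z_{n+1}\in K)}{E|K|^{n+1}}\ge\frac1{1.01}\prod_{j=1}^{n+1}\frac{e^{-\Lambda(|z_j|)}}\mu.$$
Hence the law of the first $n$ points is within $0.01$ of $Q^{\otimes n}$.

*Step 3: the chords are short.*

Let $\mathbf e$ be the last coordinate vector, and put $\psi_K(s)=|K\cap(K-s\mathbf e)|/|K|$. Applying (A.10) $n$ times, starting from $S=\{z,z+s\mathbf e\}$, gives
$$E_\lambda\psi_K(s)=\frac{E\big[|K|^n\,|K\cap(K-s\mathbf e)|\big]}{E|K|^{n+1}}\le1.01\,E_Q\exp\{-\nu(A_{z+s\mathbf e}\setminus A_z)\}.\tag{A.11}$$

Put $u=z/|z|$. By (A.8) and Chebyshev's inequality, with $Q$-probability at least $0.99$ we have $|z|\ge1-\tau^{-2}$ and $|u\cdot\mathbf e|\le1/\tau$. Fix such a $z$, so that $\tau/|z|\le\tau+2/\tau$. Let $0<s\le1$ and consider the $g$ satisfying
$$\tau/|z|-s<g\cdot u\le\tau/|z|,\qquad g\cdot\big(\mathbf e-(u\cdot\mathbf e)u\big)\ge3.$$
They have $g\cdot\mathbf e\ge1$, and hence lie in $A_{z+s\mathbf e}\setminus A_z$. Under the standard normal law the two conditions are independent, with probabilities at least $cs\varphi(\tau)$ and $c$. Therefore $\nu(A_{z+s\mathbf e}\setminus A_z)\ge cds/\tau$.

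Take $s_0=C_3\tau/d\le1$, with $C_3$ large. Then (A.11) gives $E_\lambda\psi_K(s_0)\le0.025$, so $\psi_K(s_0)\le1/2$ with $\lambda$-probability at least $0.95$.

For $(\xi,\eta)$ uniform on $K$, let $\zeta$ be the distance to the boundary in the direction $\mathbf e$. Its tail function is $\psi_K$, which is log-concave by (F1) and equals 1 at 0. Since $\eta+\zeta$ is a function of $\xi$, the inequality $\psi_K(s_0)\le1/2$ implies
$$\operatorname{mmse}(\eta\mid\xi)\le E\zeta^2\le Cs_0^2\le C(\log n)/d^2.$$
Conditioning $\lambda$ on this event gives a mixture over $\mathcal P_2$ within $0.06$ of $Q^{\otimes n}$. □

*Proof of Theorem 3.3(a).* In Proposition 5.3, $\operatorname{mmse}(Q)/\operatorname{mmse}(P)\ge cd/\log n$ for all $P\in\mathcal P_2$. This exceeds 2 when $c_0$ is small. Apply Lemma 5.1 with $t=cd/(2\log n)$. □
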